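# A Short Proof of the Telltale Characterization for Grammars with Arbitrary Finite Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rowen proved that a family of languages admits telltale sets after arbitrary finite augmentation exactly when it is MF Distinct and FD Nested. We give a direct proof of the full theorem, with one short lemma in place of the original seven. Call $K-B$ a *gap* of an augmented language $K$ when $B$ is a proper subset of $K$ from the original family. The lemma says that a finite subset of $K$ is a telltale set exactly when it contains every gap. Rowen's two conditions then say that the gaps are finite in size and finite in number. The argument also identifies the least telltale set of every augmented language that has one.

**Keywords:** identifiability in the limit, telltale sets, finite augmentations, formal languages

## 1. Introduction

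Angluin (1980) characterized identification in the limit from positive data (Gold, 1967) by means of telltale sets, the finite samples that separate a language from all its proper subsets in a family. Later work adapted the paradigm to imperfections of various kinds. Jain et al. (1999) survey learning from noisy and incomplete texts, while Case and Lynes (1982), Tabe and Zeugmann (1995) and Lange et al. (2005) study learners whose final guess may be wrong on finitely many strings.

Rowen (n.d.) places the imperfection in the target itself. A language consists of a rule-governed part together with finitely many arbitrary strings, and the learner must acquire both exactly. His main result, Theorem 14 of that paper, characterizes the families that have telltale sets in this setting by two properties, MF Distinctness and FD Nesting. His proof, the only earlier one we know, uses seven lemmas. They establish the necessity of each property, the sufficiency of the pair, and the transfer of both properties between the original family and the augmented one.

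One observation makes it unnecessary to treat these tasks separately. Suppose the target $K$ contains a rule-governed language $B$. Any finite sample of $K$ can be explained as "$B$, plus some exceptions." That explanation is strictly smaller than $K$ until the sample contains *all* of $K-B$. There is thus no freedom in choosing which strings a telltale set must contain, and the only question is whether there are finitely many of them.

In this article, we state the observation as Lemma 5 and deduce Rowen's characterization as Theorem 6. The whole proof is in Section 4 and uses no outside result. Section 5 draws two consequences for constructing telltale sets. Section 6 compares the two proofs and records which ingredients are Rowen's.

## 2. Preliminaries

Fix a finite alphabet $\Sigma$. By a *language* we mean any set of strings over $\Sigma$, and by a *family* any set of languages. We write $\mathcal{FIN}$ for the family of finite languages and $A-B$ for set difference.

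Let $K$ belong to a family $\mathcal{H}$. A *telltale set for $K$ in $\mathcal{H}$* is a finite $T\subseteq K$ such that no $H\in\mathcal{H}$ satisfies $T\subseteq H\subsetneq K$.

Rowen works with indexed families of recursive languages. We need neither indices nor recursiveness, so $\mathcal{L}$ denotes an arbitrary family throughout. Its languages may be infinite, finite or empty.

## 3. Finite Augmentations and Their Gaps

The first three definitions are Rowen's Definitions 2, 5 and 9. We state the second in contrapositive form.

**Definition 1 (Finite Augmentations)** *The augmented family of $\mathcal{L}$ is $\mathcal{L}^+=\{L\cup F\mid L\in\mathcal{L},\ F\in\mathcal{FIN}\}$.*

**Definition 2 (MF Distinct)** *$\mathcal{L}$ is Mutually-Finitudinally (MF) Distinct if, for all $L,B\in\mathcal{L}$, whenever $B-L$ is finite, so is $L-B$.*

**Definition 3 (FD Nested)** *$\mathcal{L}$ is Finite-Distinctly (FD) Nested if, for all $L\in\mathcal{L}$ and $F\in\mathcal{FIN}$, only finitely many $B\in\mathcal{L}$ satisfy $B\subsetneq L\cup F$.*

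We add one term of our own.

**Definition 4 (Gap)** *A gap of $K\in\mathcal{L}^+$ is a set $K-B$ with $B\in\mathcal{L}$ and $B\subsetneq K$.*

Note that $B$ comes from the original family, although $K$ comes from the augmented one.

**Example 1 (Two Obstructions)** If $\mathcal{L}=\{a^*,(aa)^*\}$, then $a^*$ has just one gap, the strings of $a$'s of odd length, and it is infinite. If $\mathcal{L}=\{\Sigma^*-\{w\}\mid w\in\Sigma^*\}$, the Missing String Family of Rowen's Example 2, then $\Sigma^*\in\mathcal{L}^+$ has infinitely many gaps, namely all the singletons. We will see that an infinite gap and an infinite supply of gaps are the only obstructions to a telltale set.

## 4. MF Distinctness and FD Nesting

We first describe all the telltale sets of a single augmented language, assuming nothing about $\mathcal{L}$.

**Lemma 5** *Let $K\in\mathcal{L}^+$. A finite $T\subseteq K$ is a telltale set for $K$ in $\mathcal{L}^+$ if and only if every gap of $K$ is a subset of $T$.*

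**Proof** Let $T$ be a telltale set and $K-B$ a gap. The language $B\cup T$ belongs to $\mathcal{L}^+$ and lies between $T$ and $K$, so it equals $K$. Hence $K-B\subseteq T$.

If $T$ is not a telltale set, then $T\subseteq B\cup F\subsetneq K$ for some $B\in\mathcal{L}$ and $F\in\mathcal{FIN}$. Any string in $K-(B\cup F)$ lies in the gap $K-B$ and not in $T$. ■

The characterization now follows by asking when the gaps fit inside a finite set.

**Theorem 6 (Rowen, Theorem 14)** *Every language in $\mathcal{L}^+$ has a telltale set in $\mathcal{L}^+$ if and only if $\mathcal{L}$ is MF Distinct and FD Nested.*

**Proof** By Lemma 5, $K\in\mathcal{L}^+$ has a telltale set exactly when the union of its gaps is finite. Since a finite set has only finitely many subsets, this happens exactly when

1. $K$ has finitely many gaps, and
2. every gap of $K$ is finite.

Distinct subsets $B$ of $K$ leave distinct sets $K-B$. So requiring (1) for all $K=L\cup F$ in $\mathcal{L}^+$ is the definition of FD Nesting.

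Requiring (2) for all $K\in\mathcal{L}^+$ is MF Distinctness. Indeed, let $L,B\in\mathcal{L}$. If $\mathcal{L}$ is MF Distinct and $B\subsetneq L\cup F$ with $F$ finite, then $B-L$ is finite, hence so is $L-B$, and hence so is the gap $(L\cup F)-B$. Conversely, if all gaps are finite and $B-L$ is finite, then $K=L\cup B$ belongs to $\mathcal{L}^+$, and $L-B=K-B$ is empty or a gap, hence finite. ■

## 5. Constructing Telltale Sets

Rowen constructs telltale sets by one strategy for families with what he calls Exceptional Cores. He handles an example outside that class by a separate recipe, and asks whether the two can be unified (his Section 5.3). At the level of describing the sets, Lemma 5 covers both cases.

### 5.1. Least Telltale Sets

For $K\in\mathcal{L}^+$, let
$$C_K=\bigcap\{B\in\mathcal{L}\mid B\subseteq K\}.$$
There is at least one such $B$, by Definition 1.

**Corollary 7** *The telltale sets for $K$ in $\mathcal{L}^+$ are exactly the finite sets $T$ with $K-C_K\subseteq T\subseteq K$. In particular, if $K$ has a telltale set, then $K-C_K$ is its least one.*

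**Proof** By De Morgan's law, $K-C_K$ is the union of the gaps of $K$; the case $B=K$, if it occurs, contributes nothing. Apply Lemma 5. ■

### 5.2. Exceptional Cores

Given $L\in\mathcal{L}$, let $C$ be the intersection of all languages in $\mathcal{L}$ that differ from $L$ on only finitely many strings. Rowen's Exceptional Core hypothesis says that $L-C$ is finite for every choice of $L$. His Theorem 18 is therefore contained in the following statement.

**Corollary 8** *If $\mathcal{L}$ is MF Distinct and $L-C$ is finite, then $L-C$ is a telltale set for $L$ in $\mathcal{L}^+$, and hence in $\mathcal{L}$.*

**Proof** Let $L-B$ be a gap of $L$. Since $B-L$ is empty, $L-B$ is finite, so $C\subseteq B$ by the definition of $C$. Thus $L-B\subseteq L-C$, and Lemma 5 applies. ■

### 5.3. Non-Exceptional Cores

Corollary 7 applies just as well when that hypothesis fails.

**Example 2 (The Un-Counting Family)** Rowen's Example 4 consists of the languages $L_n=\{a^n\}\cup\{b^m\mid m\ge n\}$ for $n\ge1$. Any two differ on finitely many strings, yet the intersection of all of them is empty.

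A language $K\in\mathcal{L}^+$ contains only finitely many strings $a^n$, so there is a largest $j$ with $L_j\subseteq K$. If $K$ contains no other $L_n$, then $C_K=L_j$. Otherwise $C_K=\{b^m\mid m\ge j\}$. In both cases $K-C_K$ is finite and is the least telltale set. For $K=L_i\cup\{a^j\}$ with $i<j$, this gives $\{a^i,a^j,b^i,\dots,b^{j-1}\}$, in agreement with Rowen's calculation.

## 6. Discussion

Theorem 6 is Rowen's characterization at full strength, obtained from an exact description of the telltale sets of each augmented language. We close with what the proof owes to the original and what it leaves untouched.

### 6.1. Relation to the Original Proof

The theorem and its two conditions are Rowen's, and the elementary steps we use have counterparts in his paper. His Lemmas 6 and 8 adjoin a candidate telltale set to a smaller language. His Lemma 6 also forms the union of two languages, his Lemma 7 notes that finite additions do not affect whether a difference is finite, and his Lemma 8 counts the subsets of a finite set. His Lemma 13 builds a telltale set as a union of differences. Applied to $\mathcal{L}^+$, that union equals our $K-C_K$, although he proves only that it suffices.

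The simplification comes from two changes.

First, we show that every telltale set must contain this union. Necessity and sufficiency then become a single question of finiteness. This replaces the three separate arguments by contradiction in his Lemmas 6, 8 and 13.

Second, we index the union by the original family. We therefore never need to know whether $\mathcal{L}^+$ is itself MF Distinct or FD Nested, which is the subject of his Lemmas 7, 10, 11 and 12. In particular, the most involved step of the original proof, bounding the number of augmented sublanguages in Lemma 12, disappears entirely.

The new proof also explains why there are two conditions: one controls the size of the gaps, and the other their number.

### 6.2. Effective Identification

Like the original theorem, Theorem 6 concerns the existence of telltale sets. For a uniformly recursive family of nonempty languages, identification by a computable learner requires that telltale sets also be effectively enumerable from indices (Angluin, 1980, Theorem 1). Our formula for $C_K$ involves inclusions between languages, which need not be decidable, so we claim no general algorithm. Corollary 7 does specify what such an enumeration must achieve: given an index for $K$, it must list a finite subset of $K$ that contains $K-C_K$.

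## References

Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45(2):117–135, 1980.

John Case and Christopher Lynes. Machine inductive inference and language identification. In *International Colloquium on Automata, Languages, and Programming*, pages 107–115. Springer, 1982.

E. Mark Gold. Language identification in the limit. *Information and Control*, 10(5):447–474, 1967.

Sanjay Jain, Daniel Osherson, James Royer, and Arun Sharma. *Systems That Learn: An Introduction to Learning Theory*, second edition. MIT Press, 1999.

Steffen Lange, Gunter Grieser, and Thomas Zeugmann. Inductive inference of approximations for recursive concepts. *Theoretical Computer Science*, 348(1):15–40, 2005.

Jacob Rowen. Learnability of grammars with arbitrary finite exceptions. Stony Brook University, n.d.

Takashi Tabe and Thomas Zeugmann. Two variations of inductive inference of languages from positive data. *RIMS Kôkyûroku*, 906, 1995.
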